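# Tight Sample Complexity of Identifying the Strongest Die in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the dueling dice problem of Lu, Hatano, Kijima and Takimoto (2025), a learner looks for the best $m$ of $n$ totally ordered arms. She can only compare a random member of one $m$-set with a random member of another. Lu et al. gave the upper bound $\mathrm O(nh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\,m\log m)$, where $h$ is the unknown gap and $\gamma$ is the error probability. They asked for a lower bound, and whether the factor $m\log m$ is necessary. Under the same assumptions, we show that
$$\mathrm O\Big(h^{-2}\Big(n\log\frac m\gamma+m^2\log\frac1\gamma+m^2\log\log\frac4h\Big)\Big)$$
duels suffice in expectation. We also show that each of the three terms is necessary, for all $1\le m<n$.

***key words:*** *dueling dice problem, dueling bandit problem, best-$m$ arm identification, lower bound*

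## 1. Introduction

The relation "is more likely to win" need not be transitive on dice, as Efron's dice show [8]. Lu and Kijima [17] studied when a family of dice nevertheless has a strongest member. If the strengths of the faces are unknown and must be learned from noisy comparisons, the question becomes a *dueling bandit* problem in the sense of Yue et al. [21].

Identification has been studied extensively for a learner who names the two arms to be compared. Feige et al. [7] showed that, at a fixed and known noise level, selection of rank $m\le n/2$ takes $\Theta(n\log(m/\gamma))$ comparisons. Ren et al. [18] treated unknown gaps under strong stochastic transitivity. Recent work includes Saad et al. [19] on the Condorcet winner arm and Goldberger and Rudi [10] on the best $m$ arms. For numerical rewards, Farrell [6] proved that an unknown gap costs an iterated logarithm. Chen and Li [3] showed that this cost need not be paid in full for every arm, and their gap-entropy conjecture was recently settled in [1], [20].

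Less is known when sets of arms duel. Cohen et al. [4] considered disjoint teams, assuming a total order and strong stochastic transitivity over the teams. The work closest to ours is that of Lu et al. [16], who introduced the *dueling dice problem*. A die is a set of $m$ arms, a duel compares one random face of each of two dice, and only the arms are assumed to be totally ordered. A prescribed pair of arms then appears in a duel with probability at most $2/m^2$, so direct simulation of a pairwise algorithm loses a factor of order $m^2$. Lu et al. estimate all pairs between two dice at once. They find the best $m$ arms with
$$\mathrm O\big(nh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\,m\log m\big)\tag{1}$$
duels in expectation [16, Theorem 3.1]. The abstract of their preliminary report [15] announces (1) without the factor $\log m$. We know of no later improvement.

**(1) Our result.**

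We give an algorithm whose expected number of duels is
$$\mathrm O\Big(h^{-2}\Big(n\log\frac m\gamma+m^2\log\frac1\gamma+m^2\log\log\frac4h\Big)\Big)\tag{2}$$
(Theorem 3.1). For $m\ge2$, this improves (1) by a factor $\Omega(\min\{m,n/m\}\log m)$. The product $nm$ in [15], [16] disappears, and the iterated logarithm no longer multiplies $n$.

The bound (2) is optimal up to a universal constant. Its first two terms are necessary for every $h\le1/2$, even if $h$ is known (Theorem 4.1). Every algorithm that does not know $h$ also pays the third term, at all but a vanishing fraction of the scales $h=2^{-s}$ (Theorem 4.2).

The main new ingredient is a chip game that discards a constant fraction of the arms without determining the order of individual pairs. A limit on the net payment between any two arms protects a strong arm from the few arms above it, however large those gaps are.

Several other ingredients are borrowed.

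- Scoring by wins minus losses, with a gambler's-ruin analysis, appears in Chen and Frazier [2].
- The geometric elimination schedule follows Even-Dar et al. [5].
- Our selection subroutine adapts the shrinking windows of Klein et al. [14] and Geissmann et al. [9] to a single rank and to comparisons that may be undecided.
- Guessing an answer and then verifying it follows Karnin [12].
- Saving the error budget at scales that make no progress is an idea of Chen and Li [3], which we implement differently.

## 2. Preliminary

### 2.1 Stochastic $n$-armed dueling bandit problem

The set of arms is $[n]=\{1,\dots,n\}$. In a comparison of $i$ with $j$, arm $i$ wins with probability $\mu_{ij}=1-\mu_{ji}$, independently of the past. Put $d_{ij}=\mu_{ij}-\mu_{ji}$. We say that $i$ is *better* than $j$, written $i\succ j$, if $d_{ij}>0$.

As in [16], we assume only that $\succ$ is a total order. Thus $h=\min_{i\ne j}|d_{ij}|\in(0,1]$. For $V\subseteq[n]$, let $\mathrm{Top}_k(V)$ be the set of the best $k$ arms of $V$.

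Logarithms are natural, $\mathrm{Po}(\lambda)$ is a Poisson variable of mean $\lambda$, and all constants hidden in $\mathrm O$, $\Omega$ and $\Theta$ are universal.

### 2.2 Dueling dice problem

Let $1\le m<n$. A *die* is an $m$-subset of $[n]$. In a *duel*, the learner chooses dice $\alpha,\beta$, which may overlap. Casts $I\in\alpha$ and $J\in\beta$ are drawn uniformly and independently. She sees $I$, $J$ and the result of one comparison between them.

**Definition 2.1** (dueling dice problem): Let $\gamma\in(0,1/4]$. An algorithm is *$\gamma$-correct* if, for every preference matrix as in Section 2.1, it stops almost surely and outputs $\alpha^*=\mathrm{Top}_m([n])$ with probability at least $1-\gamma$. It is not given $h$. Its number of duels is denoted by $T$.

For a larger $\gamma$, one can use the algorithm for $\gamma=1/4$.

**Remark 2.2:** The die $\alpha^*$ is the one that the algorithm of [16] identifies, and it is called the Condorcet winner die there. That name needs a qualification. A die $\alpha$ beats $\beta$ if and only if $\sum_{i\in\alpha,j\in\beta}d_{ij}>0$, so $\alpha^*$ beats every disjoint die. It need not beat an overlapping one.

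For example, let $n=3$, $m=2$, $d_{13}=d_{23}=1/8$ and $d_{12}=1/4+\eta$ with $|\eta|$ small. The die that beats both others is $\{1,3\}$ if $\eta>0$, and $\{1,2\}$ if $\eta<0$. Here $h=1/8$ throughout. Letting $\eta\to0$ in Lemma A.2 shows that no bound in terms of $n,m,h,\gamma$ is possible for finding that die. We therefore take $\alpha^*$ as the target.

The two targets agree if the arms satisfy strong stochastic transitivity (SST), that is, $d_{ik}\ge\max\{d_{ij},d_{jk}\}$ whenever $i\succ j\succ k$. Indeed, for $\beta\neq\alpha^*$ let $A=\alpha^*\setminus\beta$ and $B=\beta\setminus\alpha^*$. Then $|A|=|B|$, and
$$\sum_{i\in\alpha^*,j\in\beta}d_{ij}=\sum_{i\in A,j\in B}d_{ij}+\sum_{k\in\alpha^*\cap\beta}\Big(\sum_{j\in B}d_{kj}-\sum_{i\in A}d_{ki}\Big)>0 .$$
Our upper bound does not use SST. Our lower bounds hold even with it.

For $V\subseteq[n]$ with $|V|\ge m$, a *uniform duel in $V$* is a duel between two independent, uniformly random $m$-subsets of $V$. Its casts are uniform on $V\times V$.

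## 3. Staged Die Identification Algorithm

Algorithm 1, called SDI, works in stages. Stage $s$ acts on the guess that $\varepsilon=2^{-s}$ is at most $h$. Throughout this section,
$$b=2^{16}m\qquad\text{and}\qquad\varepsilon\in\{1/2,1/4,1/8,\dots\}.$$
The universal constant $c_0$ is fixed in Section 3.4.

In a stage, Algorithm 3 first uses the chip game of Algorithm 4 to reduce the field to fewer than $b$ arms. Algorithm 2 then extracts a candidate $\alpha$ for the best die and a candidate $\beta$ for the next $m$ arms. Finally, Algorithm 5 checks that every remaining arm loses to $\beta$ on average. Arms that pass this check are remembered across stages, which keeps the iterated logarithm out of the term proportional to $n$.

**Theorem 3.1:** For all $1\le m<n$ and $\gamma\in(0,1/4]$, SDI is $\gamma$-correct, and
$$\mathbb E[T]=\mathrm O\Big(h^{-2}\Big(n\log\frac m\gamma+m^2\log\frac1\gamma+m^2\log\log\frac4h\Big)\Big).$$
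If $h$ is known, a variant of SDI attains this bound without the last term.

**Algorithm 1** Staged Die Identification (SDI)

```
Rule: stage s is abandoned, and stage s+1 begins, as soon as Select
returns ⊥ or one more duel would take the stage beyond Q_s duels.
The marks of the arms are kept between stages.

 1: Mark every arm "fresh".
 2: for s = 1, 2, ... do
 3:    ε ← 2^(-s),  γ_s ← γ/(5s²),
       Q_s ← c_0 ε^(-2) (n log(m/γ) + m² log(s/γ)).
 4:    if n < b then α ← Select([n], m, ε, γ_s), and return α.
 5:    R ← Shrink(ε).
 6:    U ← Select(R, 2m, ε, 1/100).
 7:    α ← Select(U, m, ε, γ_s),  β ← U \ α.
 8:    Split the pending arms outside U into as few groups of size ≤ m
       as possible. Do the same with the fresh arms outside U.
 9:    for each group G of pending arms do
10:       Clear(G, β, ε, γ_s/m). Mark the arms of G "cleared".
11:    for each group G of fresh arms do
12:       Mark the arms of G "pending". Clear(G, β, ε, γ/(4m)).
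          Mark the arms of G "cleared".
13:    return α.
```

**Algorithm 2** Select$(V,k,\varepsilon,\delta)$

```
1: λ ← 16 ε^(-2) log(10^4/δ). Play Po(λ|V|²/2) uniform duels in V.
2: For i ≠ j, write i → j if i has at least λε/2 more wins than losses
   against j. Call {i,j} "undecided" if neither i → j nor j → i.
3: A ← ∅,  C ← V,  r ← the least power of 2 that is at least |V|.
4: while r ≥ 1/2 do
5:    if some arm lies in more than r/8 undecided pairs inside C
         then return ⊥.
6:    z_i ← |C| − |{j ∈ C : i → j}| − (k − |A|) − 1/2  for each i ∈ C.
7:    A ← A ∪ {i ∈ C : z_i ≤ −3r/4},  C ← {i ∈ C : |z_i| < 3r/4}.
8:    r ← r/2.
9: return A if |A| = k, and ⊥ otherwise.
```

**Algorithm 3** Shrink$(\varepsilon)$

```
1: R ← [n],  q ← 1.
2: while |R| ≥ b do
3:    L ← ⌈ 2 log(400 · 2^q · m) + 2^40 m³/|R|² ⌉.
4:    Permute R uniformly at random and cut it into ⌊|R|/b⌋ "tables"
      of b arms each. The remaining arms sit out.
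5:    for each table V do R ← R \ Ruin(V, L, ε).
6:    q ← q + 1.
7: return R.
```

**Algorithm 4** Ruin$(V,L,\varepsilon)$

```
1: W ← L/ε,  τ ← ⌈ ε^(-1) max{ √(L/m)/4, L/(8m) } ⌉,  t ← 2^10 bW/ε.
2: w_i ← W and S_ij ← 0 for all i, j ∈ V.
3: repeat t times
4:    Play a uniform duel in V. Let i be the winner and j the loser.
5:    if i ≠ j, 0 < w_i < 2W, 0 < w_j < 2W and |S_ij| < τ then
6:       Add 1 to w_i and S_ij. Subtract 1 from w_j and S_ji.
7: return {i ∈ V : w_i = 0}.
```

**Algorithm 5** Clear$(G,\beta,\varepsilon,\delta)$

```
1: Fix a die α' that contains G and is disjoint from β.
2: for q = 1, 2, ... do
3:    λ ← 16 ε^(-2) log(2^q/δ). Let α' and β duel Po(mλ) times.
4:    if every i ∈ G has at least λε/2 more losses than wins
         in these duels then return.
```

### 3.1 Analysis of Algorithm 2

Select samples each pair only $\mathrm O(\varepsilon^{-2}\log(2/\delta))$ times on average, so many pairs may be misjudged. It is enough that misjudged pairs are sparse in every window around rank $k$.

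**Lemma 3.2:** Let $|V|\ge m$, $1\le k<|V|$ and $\delta\in(0,1)$. Select uses $8|V|^2\varepsilon^{-2}\log(10^4/\delta)$ duels in expectation. Moreover:

(i) For every $\varepsilon$, it returns a set other than $\mathrm{Top}_k(V)$ with probability at most $\delta$.

(ii) If $\varepsilon\le h$, it returns $\mathrm{Top}_k(V)$ with probability at least $1-2\delta$.

**Proof:** The number of duels is given by line 1. For correctness, we first establish a deterministic condition and then bound its probability.

**(1) A sufficient condition:**

Let rank 1 be the best rank. Put $x_i=\mathrm{rank}_V(i)-k-\frac12$ and $I_r=\{i\in V:|x_i|<r\}$. Call a family of pairs *dense* if, for some $r\in\{\frac12,1,2,4,\dots\}$, some arm lies in more than $r/8$ pairs of the family inside $I_{2r}$. Call $\{i,j\}$ *wrong* if $i\succ j$ and $j\to i$.

Suppose that the wrong pairs are not dense. We claim that
$$I_r\subseteq C\subseteq I_{2r},\qquad A=\mathrm{Top}_k(V)\setminus C\tag{3}$$
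whenever line 4 is reached. This holds initially, because $I_r=V$.

Assume (3), and suppose that line 5 does not return. For $i\in C$, put
$$y_i=\mathrm{rank}_C(i)-(k-|A|)-\tfrac12 .$$
Since $k-|A|=|C\cap\mathrm{Top}_k(V)|$, the numbers $y_i$ and $x_i$ have the same sign. Also, $|y_i|-\frac12$ counts the arms $j\in C$ for which $x_j$ lies strictly between $0$ and $x_i$. Hence $I_r\subseteq C$ gives
$$y_i=x_i\quad(i\in I_r),\qquad |y_i|\ge r\quad(i\in C\setminus I_r).$$

Inside $C$, arm $i$ lies in at most $r/8$ wrong pairs and at most $r/8$ undecided pairs. Since $\mathrm{rank}_C(i)=|C|-|\{j\in C:i\succ j\}|$, we have $|z_i-y_i|\le r/4$. This has three consequences.

- An arm with $|z_i|\ge3r/4$ has $z_i$ and $x_i$ of the same sign, so it is accepted or dropped correctly.
- An arm that stays in $C$ has $|y_i|<r$, so it lies in $I_r$.
- An arm of $I_{r/2}$ has $|z_i|<3r/4$, so it stays in $C$.

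Thus (3) holds with $r/2$ in place of $r$, which proves the claim.

At the end of the loop, $C\subseteq I_{1/2}=\emptyset$, and so $A=\mathrm{Top}_k(V)$. Therefore Select returns $\mathrm{Top}_k(V)$ or $\bot$. If the undecided pairs are not dense either, then by (3) it does not return $\bot$.

**(2) Probability of the condition:**

Let $p=\delta/10^4$. By Poisson splitting, the pairs receive independent $\mathrm{Po}(\lambda)$ numbers of comparisons, so their verdicts are independent. By Lemma A.1, a pair is wrong with probability at most $p$. If $\varepsilon\le h$, it is undecided with probability at most $p$.

It remains to consider a family that contains each pair independently with probability at most $p$. We have $|I_{2r}|\le4r$. Put $\ell_r=\lfloor r/8\rfloor+1$ and $u=87p\le1/2$. Then
$$\binom{4r}{\ell_r}p^{\ell_r}\le\Big(\frac{4erp}{\ell_r}\Big)^{\ell_r}\le u^{\ell_r}.$$
Treating $r\le4$ and $r\ge8$ separately, the family is dense with probability at most
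$$\sum_r4r\,u^{\ell_r}\le30u+32u\sum_{l\ge1}l\,u^l\le94u\le\delta .$$
Both (i) and (ii) follow. ∎

### 3.2 Analysis of Algorithms 3 and 4

In Ruin, $w_i$ is the number of chips held by $i$, and $S_{ij}$ is the net number that $i$ has received from $j$. An arm is *live* if $0<w_i<2W$, and *ruined* if $w_i=0$. A pair is *frozen* if $|S_{ij}|=\tau$. An arm that stops being live never becomes live again, and a frozen pair stays frozen.

A table always holds $bW$ chips, with at most $2W$ per arm. So at most half of its arms are ruined. Consequently, for $n\ge b$ and any $\varepsilon$, an output of Shrink satisfies $b/2\le|R|<b$.

**Lemma 3.3:** Let $n\ge b$ and $\varepsilon\le h$. Shrink uses $\mathrm O(\varepsilon^{-2}(n\log(2m)+m^2))$ duels in expectation. Its output contains $\mathrm{Top}_{2m}([n])$ with probability at least $99/100$.

**Proof:** We use Lemmas 3.4 and 3.5, which are proved below.

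**(1) Correctness:**

By Lemma 3.5 and the choice of $L$, the probability that some arm of $\mathrm{Top}_{2m}([n])$ is ever removed is at most
$$\sum_{q\ge1}2m\cdot\frac{2}{400\cdot2^qm}=\frac1{100}.$$

**(2) Sample complexity:**

Let $N_q$ and $N_{q+1}$ be the sizes of $R$ before and after iteration $q$. Let $\sum'$ denote a sum over the iterations that are executed. Iteration $q$ uses at most $2^{10}N_qL/\varepsilon^2$ duels, so the total is
$$\mathrm O\Big(\varepsilon^{-2}{\sum}'\Big(N_q(q+\log m)+\frac{m^3}{N_q}\Big)\Big).\tag{4}$$

Given the past, Lemma 3.4 shows that an executed iteration removes at least $\lfloor N_q/b\rfloor b/8\ge N_q/16$ arms in expectation. Hence
$$\mathbb E\big[N_q\mathbf 1\{\text{iteration }q\text{ is executed}\}\big]\le(15/16)^{q-1}n .$$
In particular, Shrink stops almost surely, and $\mathbb E\sum'N_q(q+\log m)=\mathrm O(n\log(2m))$.

The same bound on the expected decrease gives
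$$\mathbb E{\sum}'\frac1{N_q}\le16\,\mathbb E{\sum}'\frac{N_q-N_{q+1}}{N_q^2}\le16\int_0^\infty\frac{dx}{\max\{x,b\}^2}=\frac{32}b .$$
For the second inequality, note that the intervals $(N_{q+1},N_q]$ are disjoint and that $\max\{x,b\}\le N_q$ on each. So the terms $m^3/N_q$ in (4) have expected sum $\mathrm O(m^2)$. ∎

**Lemma 3.4:** Let $\varepsilon\le h$, let $|V|=b$, and let $L$ be a positive integer. Ruin returns at least $b/8$ arms in expectation.

**Proof:** Number the arms of $V$ as $1\succ2\succ\dots\succ b$. For $i<j$, let $S_{ij}$ denote its final value, and let $N_{ij}$ be the number of chip transfers between $i$ and $j$.

Whether a duel causes a transfer depends on the past and on the casts, but not on which cast wins. At a transfer, the conditional mean increment of $S_{ij}$ is therefore $d_{ij}\ge\varepsilon$, and that of $S_{ij}^2$ is at most $1+2\tau d_{ij}$. It follows that
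$$\mathbb E[S_{ij}]=d_{ij}\mathbb E[N_{ij}]\ge\varepsilon\,\mathbb E[N_{ij}]\ge0,\qquad \mathbb E[S_{ij}^2]\le(\varepsilon^{-1}+2\tau)\,\mathbb E[S_{ij}].\tag{5}$$

Since $w_i-W=\sum_jS_{ij}$ and $S_{ji}=-S_{ij}$, we have
$$\sum_{i<j}(j-i)S_{ij}=\sum_{i}\Big(\frac{b+1}2-i\Big)(w_i-W)\le\frac{Wb^2}4 .$$
Call a pair $i<j$ *far* if $j-i\ge b/8$. Taking expectations and using (5), we obtain
$$\sum_{\text{far}}\mathbb E[S_{ij}]\le2bW,\qquad\sum_{\text{far}}\mathbb E[N_{ij}]\le\frac{2bW}\varepsilon.\tag{6}$$

Let $F$ be the final number of frozen far pairs. The definition of $\tau$ gives $\tau^2\ge2^{12}W/(\varepsilon b)$ and $\tau\ge2^{13}W/b$. By (5) and (6),
$$\mathbb E[F]\le\sum_{\text{far}}\frac{\mathbb E[S_{ij}^2]}{\tau^2}\le2bW\Big(\frac1{\varepsilon\tau^2}+\frac2\tau\Big)\le\frac{b^2}{2^{10}} .$$
Hence $\mathbb P(F\ge b^2/2^8)\le1/4$.

Let $\mathcal E$ be the event that $F<b^2/2^8$ and at least $b/4$ arms are live at the end. Any $b/4$ arms contain at least $1+2+\dots+b/8\ge b^2/2^7$ far pairs. So on $\mathcal E$, before each of the $t$ duels, there are at least $b^2/2^8$ unfrozen far pairs of live arms.

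From any state with that many such pairs, the next duel causes a transfer on a far pair with probability at least $2^{-7}$. Therefore
$$\sum_{\text{far}}\mathbb E[N_{ij}]\ge2^{-7}t\,\mathbb P(\mathcal E)=\frac{8bW}\varepsilon\,\mathbb P(\mathcal E),$$
and (6) gives $\mathbb P(\mathcal E)\le1/4$.

Thus, with probability at least $1/2$, fewer than $b/4$ arms are live at the end. At most $b/2$ arms can hold $2W$ chips, so in that case at least $b/4$ arms are ruined. ∎

**Lemma 3.5:** Let $\varepsilon\le h$. Consider an iteration of Shrink that starts from a given set $R$. Let $i\in R$ have fewer than $2m$ better arms in $R$. Then the iteration removes $i$ with probability at most $2e^{-L/2}$.

**Proof:** Put $N=|R|$. Let $Z$ be the net number of chips that $i$ receives from worse arms. Let $K$ be the number of better arms that are compared with $i$ at least once. Both are $0$ if $i$ sits out.

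The net payment of $i$ to better arms is at most $\tau K$. So if $i$ is ruined, then $Z\le-W/2$ or $\tau K\ge W/2$.

A $\pm1$ variable $Y$ of mean $d\ge\varepsilon$ satisfies
$$\mathbb E[e^{-2\varepsilon Y}]=\cosh2\varepsilon-d\sinh2\varepsilon\le1,$$
because $d\ge\tanh\varepsilon$. Applying this to successive transfers gives $\mathbb E[e^{-2\varepsilon Z}]\le1$. Hence $\mathbb P(Z\le-W/2)\le e^{-\varepsilon W}=e^{-L}$. It remains to show that
$$\mathbb P(\tau K\ge W/2)\le e^{-L/2}.\tag{7}$$

*Case $L>4m$.* Here $\tau=\lceil W/(8m)\rceil$, and $W/(8m)>1/(2\varepsilon)\ge1$. So $\tau\le W/(4m)$. Since $K<2m$, the event in (7) is impossible.

*Case $L\le4m$.* Put $x=\sqrt{L/m}/(4\varepsilon)$ and $\lambda=2t/b^2$. Then
$$\tau=\lceil x\rceil\le\max\{1,2x\},\qquad\lambda=\frac{x^2}2,\qquad\frac W{4x}=\sqrt{Lm}.$$
Let $\ell=\lceil W/(2\tau)\rceil$, so that the event in (7) is $K\ge\ell$. Considering $x\le1$ and $x>1$ separately, we get
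$$\tau\min\{1,\lambda\}\le2x,\qquad \ell\ge\min\{W/2,\sqrt{Lm}\}\ge L/2 .\tag{8}$$

Fix $\ell$ arms better than $i$. They all share a table with $i$ with probability at most $(b/N)^\ell$. Given this, all of them are compared with $i$ with probability at most $\min\{1,\lambda\}^\ell$. Indeed, there are at most $t^\ell$ ways to assign distinct duels to the $\ell$ pairs, and each assignment occurs with probability $(2/b^2)^\ell$. Therefore
$$\mathbb P(K\ge\ell)\le\binom{2m}\ell\Big(\frac{b\min\{1,\lambda\}}N\Big)^\ell\le\Big(\frac{2emb\min\{1,\lambda\}}{N\ell}\Big)^\ell .$$
Using $\ell\ge W/(2\tau)$, (8) and $L\ge2^{40}m^3/N^2$, the base is at most
$$\frac{8embx}{NW}=\frac{2^{17}e\,m^{3/2}}{N\sqrt L}\le\frac e8<\frac1e .$$
So $\mathbb P(K\ge\ell)\le e^{-\ell}\le e^{-L/2}$, which is (7). ∎

### 3.3 Analysis of Algorithm 5

Clear pools all the comparisons of an arm against $\beta$. Thus every duel supplies a sample for one of $m$ tests, rather than for one of $m^2$.

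**Lemma 3.6:** Let $n\ge2m$, $|G|\le m$, $G\cap\beta=\emptyset$ and $0<\delta\le1/m$.

(i) If some arm of $G$ is better than every arm of $\beta$, then for every $\varepsilon$, Clear returns with probability at most $\delta$.

(ii) If $\varepsilon\le h$ and every arm of $\beta$ is better than every arm of $G$, then Clear returns after $\mathrm O(m\varepsilon^{-2}\log(2/\delta))$ duels in expectation.

**Proof:** In iteration $q$, the losses minus the wins of $i\in G$ form a sum of $\mathrm{Po}(\lambda)$ independent $\pm1$ variables of mean $\frac1m\sum_{j\in\beta}d_{ji}$. We apply Lemma A.1 with $p=2^{-q}\delta$.

**(1) Correctness:**

In (i), this mean is negative for some $i\in G$. So iteration $q$ returns with probability at most $2^{-q}\delta$. Summing over $q$ proves (i).

**(2) Sample complexity:**

In (ii), the mean is at least $\varepsilon$ for every $i\in G$. So iteration $q$, if reached, fails to return with probability at most $m2^{-q}\delta\le1/2$. The expected number of duels is at most
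$$\sum_{q\ge1}2^{1-q}\cdot16m\varepsilon^{-2}\log(2^q/\delta)=\mathrm O\big(m\varepsilon^{-2}\log(2/\delta)\big).\qquad∎$$

### 3.4 Proof of Theorem 3.1

**Proof:** Each subroutine call uses new duels, so the lemmas above apply conditionally on the history before the call. An interrupted call returns nothing. Hence Lemmas 3.2(i) and 3.6(i) remain valid under the stage budgets.

**(1) Correctness:**

Note that $\sum_s\gamma_s=\pi^2\gamma/30<\gamma/3$. Let $\mathcal E_1$ be the event that some call at line 4 or line 7 returns a set other than the best $m$ arms of its input. By Lemma 3.2(i), $\mathbb P(\mathcal E_1)\le\gamma/3$. This bounds the error when $n<b$.

Let $n\ge b$. Let $\mathcal E_2$ be the event that some call of Clear with $G\cap\alpha^*\ne\emptyset$ and $\beta\cap\alpha^*=\emptyset$ returns. A fixed arm $i\in\alpha^*$ belongs to $G$ in at most one call at line 12 during the whole run. It belongs to $G$ in at most one call at line 10 in each stage. By Lemma 3.6(i),
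$$\mathbb P(\mathcal E_2)\le m\Big(\frac\gamma{4m}+\sum_s\frac{\gamma_s}m\Big)\le\frac{7\gamma}{12}.$$

Suppose that neither event occurs. Each arm of each $\beta$ formed at line 7 is worse than the $m$ arms of the corresponding $\alpha$, so $\beta\cap\alpha^*=\emptyset$. Hence no arm of $\alpha^*$ is ever cleared. When line 13 is reached, all arms outside $U$ are cleared. Thus $\alpha^*\subseteq U$, and the output is $\mathrm{Top}_m(U)=\alpha^*$.

A wrong output therefore has probability less than $\gamma$. Almost sure termination follows from the next part.

**(2) Sample complexity:**

First, at most $3m$ arms are pending at any time. Indeed, their number increases only at the beginning of line 12. At that moment every pending arm lies in $U\cup G$.

Fix a stage $s$ with $\varepsilon\le h$, and condition on any history before it. Say that a *mishap* occurs if Shrink loses an arm of $\mathrm{Top}_{2m}([n])$, or if a call of Select does not return the requested best arms of its input. By Lemmas 3.2(ii) and 3.3, a mishap has probability at most
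$$0.01+0.02+2\gamma_s\le0.13 .$$
If $n\ge b$ and there is no mishap, then $\beta$ consists of the arms of ranks $m+1,\dots,2m$. Lemma 3.6(ii) then applies to every call of Clear in the stage.

Consider the stage run without its budget, but stopped after any call that produces a mishap. Its expected costs are as follows.

| Lines | Expected number of duels, divided by $\varepsilon^{-2}$ |
|---|---|
| 4, 6, 7 (inputs have fewer than $b$ arms) | $\mathrm O(m^2\log(s/\gamma))$ |
| 5 | $\mathrm O(n\log(2m)+m^2)$ |
| 10 (at most three calls) | $\mathrm O(m\log(ms/\gamma))$ |
| 12 (at most $\lceil n/m\rceil$ calls) | $\mathrm O(n\log(m/\gamma))$ |

The total is at most $c_1\varepsilon^{-2}(n\log(m/\gamma)+m^2\log(s/\gamma))$, where the universal constant $c_1$ does not depend on $c_0$. Set $c_0=20c_1$. By Markov's inequality, this run exceeds $Q_s$ duels with probability at most $0.05$. So the actual stage is abandoned with conditional probability at most $0.18<1/5$.

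Let $s_0$ be the least $s\ge1$ with $2^{-s}\le h$. Then $2^{s_0}\le2/h$. Stage $s_0+j$ is reached with probability at most $5^{-j}$, and $Q_{s_0+j}\le(1+j)4^jQ_{s_0}$. Therefore
$$\mathbb E[T]\le\sum_{s\le s_0}Q_s+\sum_{j\ge1}5^{-j}Q_{s_0+j}\le\Big(\frac43+\sum_{j\ge1}(1+j)\Big(\frac45\Big)^j\Big)Q_{s_0}=\mathrm O(Q_{s_0}).$$
Since $4^{s_0}\le4h^{-2}$ and $\log s_0\le1+\log\log(4/h)$, this is the stated bound.

If $h$ is known, let $\varepsilon_0$ be the largest integer power of $2$ not exceeding $h$, and use $\varepsilon=2^{-s}\varepsilon_0$ at line 3. Every stage then has $\varepsilon\le h$. The same proof gives $\mathbb E[T]=\mathrm O(Q_1)$, which is the bound without the last term. ∎

## 4. Lower Bounds

In this section, $N_{ij}$ is the number of duels whose casts are the two distinct arms $i$ and $j$. Whatever dice are chosen, a duel has these casts with probability at most $2/m^2$. Hence
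$$\mathbb E[N_{ij}]\le\frac{2\,\mathbb E[T]}{m^2}.\tag{9}$$

The binary relative entropy satisfies
$$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2 .\tag{10}$$
In particular, $\mathrm{kl}(p,p')\ge\frac14\log(1/\delta)$ whenever $p\ge3/4$ and $p'\le\delta\le1/4$.

The term $n\log(m/\gamma)$ below is the one known for ordinary comparisons [7]. We include a proof to obtain it for the expected cost, with the factor $h^{-2}$. Its counting step is in the spirit of Kalyanakrishnan et al. [11].

**Theorem 4.1:** Let $1\le m<n$, $\gamma\le1/4$ and $0<h\le1/2$. Suppose that an algorithm, which may know $h$, outputs $\alpha^*$ with probability at least $1-\gamma$ on every totally ordered instance with $|d_{ij}|=h$ for all $i\ne j$. Then on one of these instances,
$$\mathbb E[T]\ge\frac1{144h^2}\Big(n\log\frac m\gamma+m^2\log\frac1\gamma\Big).$$

**Proof:** Such an instance is given by a ranking $\pi$, where $\pi(1)\succ\dots\succ\pi(n)$. Let $\bar T=\max_\pi\mathbb E_\pi[T]$, which we may assume to be finite.

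**(1) The boundary pair:**

Exchanging $\pi(m)$ and $\pi(m+1)$ changes the answer and alters only one pair of the matrix. Apply Lemma A.2 to the event that the output is $\pi([m])$. With (9) and (10), this gives
$$6h^2\cdot\frac{2\bar T}{m^2}\ge\frac14\log\frac1\gamma .\tag{11}$$

**(2) The arms outside the best die:**

A duel has two casts. So there is a position $a>m$ such that, on average over all $\pi$, the expected number of duels in which $\pi(a)$ is cast is at most $2\bar T/(n-m)$.

For $u\in[m]$, obtain $\pi^u$ from $\pi$ by moving the arm in position $a$ to position $u$, keeping the order of the other arms. The instances $\pi$ and $\pi^u$ differ only in pairs containing $\pi(a)$. With averages taken over all $\pi$ and $u$, put
$$p=\operatorname{avg}\,\mathbb P_\pi\big(\text{output}=\pi([m])\big),\qquad p'=\operatorname{avg}\,\mathbb P_{\pi^u}\big(\text{output}=\pi([m])\big).$$
Then $p\ge3/4$.

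For each $u$, the map $\pi\mapsto\sigma=\pi^u$ is a bijection, and $\pi([m])=\sigma([m+1])\setminus\{\sigma(u)\}$. For a fixed $\sigma$, these $m$ sets are distinct, and each is a wrong answer for $\sigma$. Hence $p'\le\gamma/m$.

Average Lemma A.2 over $\pi$ and $u$, and use the joint convexity of $\mathrm{kl}$. We obtain
$$6h^2\cdot\frac{2\bar T}{n-m}\ge\mathrm{kl}(p,p')\ge\frac14\log\frac m\gamma .\tag{12}$$

Finally, $m\log(m/\gamma)\le m^2\log(1/\gamma)$. So (11) and (12) give
$$n\log\frac m\gamma+m^2\log\frac1\gamma\le(n-m)\log\frac m\gamma+2m^2\log\frac1\gamma\le144h^2\bar T.\qquad∎$$

The iterated logarithm cannot be forced at a single prescribed $h$, since the first stage of SDI can be tuned to that value without affecting correctness. We show that it is forced at almost every scale. This is the counterpart for dice of the one-arm bounds of Farrell [6] and Chen and Li [3], and the counting of scales follows [3].

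For $|\eta|\le1/2$, let $M(\eta)$ be the matrix with $d_{m,m+1}=\eta$ and $d_{ij}=1/2$ for all other $i<j$. If $\eta\ne0$, it is totally ordered, satisfies SST, and has gap $h=|\eta|$.

**Theorem 4.2:** Let $1\le m<n$ and $\gamma\le1/4$. Consider any algorithm that outputs $\alpha^*$ with probability at least $1-\gamma$ on every $M(\eta)$ with $\eta\ne0$. For every integer $\bar s\ge3$, all but at most $16\sqrt{\bar s}\,(6+\log\log\bar s)$ values of $s\in[\bar s]$ satisfy
$$\mathbb E_{M(2^{-s})}[T]>\frac{m^2\,4^s\log\bar s}{24}.\tag{13}$$

**Proof:** Write $\mathbb P_s$ for the law of the run under $M(2^{-s})$, and $\mathbb P_\circ$ for the law under $M(0)$. Define
$$\mathcal E_s=\{4^{s-5}<T/m^2\le4^s\log\bar s\}.$$
Suppose that $s$ violates (13). We first show that $\mathbb P_s(\mathcal E_s)\ge1/4$.

Let $t=m^24^{s-5}$, and let $\mathcal F$ be the event that $T\le t$ and the output is $[m]$. Under $M(-2^{-s})$ this output is wrong, so $\mathcal F$ has probability at most $1/4$.

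Apply Lemma A.2 and (9) to the algorithm cut off after $\lfloor t\rfloor$ duels. The binary relative entropy between the probabilities of $\mathcal F$ under $M(2^{-s})$ and $M(-2^{-s})$ is at most
$$6\cdot4^{-s}\cdot\frac{2t}{m^2}=\frac{12}{1024}.$$
By Pinsker's inequality, these probabilities differ by less than $1/8$. Hence $\mathbb P_s(T\le t)\le\gamma+\mathbb P_s(\mathcal F)\le5/8$. Markov's inequality gives $\mathbb P_s(T>m^24^s\log\bar s)\le1/24$. So $\mathbb P_s(\mathcal E_s)\ge1/4$.

Now compare $\mathbb P_s$ with $\mathbb P_\circ$. By Lemma A.2, (9) and (10),
$$\frac14\log\frac1{\mathbb P_\circ(\mathcal E_s)}-\log2\le\frac32\cdot4^{-s}\cdot\frac{2\,\mathbb E_s[T]}{m^2}\le\frac{\log\bar s}8 .$$
Thus $\mathbb P_\circ(\mathcal E_s)\ge1/(16\sqrt{\bar s})$ for every $s$ that violates (13).

For a given value of $T$, the indices $s$ for which $\mathcal E_s$ holds lie in an interval of length $5+\log_4\log\bar s$. Therefore $\sum_s\mathbb P_\circ(\mathcal E_s)\le6+\log\log\bar s$, and the claim follows. ∎

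For $h=2^{-s}$ with $s\le\bar s$, we have $\log\log(4/h)\le1+\log\bar s$. Theorems 4.1 and 4.2 therefore show that, for every $\gamma$-correct algorithm, the worst expected cost over instances of gap $2^{-s}$ is at least of the order (2), for a set of $s$ of density one.

## 5. Concluding Remarks

We determined the worst-case expected sample complexity of the dueling dice problem up to universal constants. For a known gap $h\le1/2$, it is
$$\Theta\big(h^{-2}(n\log(m/\gamma)+m^2\log(1/\gamma))\big).$$
An unknown gap adds $m^2h^{-2}\log\log(4/h)$, in the sense of Theorems 3.1 and 4.2. This answers the lower-bound question of Lu et al. [16] and shows that their factor $m\log m$ is not tight. Since the lower-bound instances satisfy SST, assuming SST over the arms does not reduce the worst-case cost.

Our constants are large, and we have not tried to optimize them. It would be interesting to find bounds that depend on the whole preference matrix, and to treat a learner who sees the winning die but not the casts.

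## Appendix A: Concentration and change-of-measure inequalities

**Lemma A.1** (Chernoff bound): Let $0<\varepsilon\le1$, $0<p<1$ and $\lambda=16\varepsilon^{-2}\log(1/p)$. Let $S$ be the sum of $\mathrm{Po}(\lambda)$ i.i.d. $\pm1$ variables of mean $d$, independent of their number.

- If $d\le0$, then $\mathbb P(S\ge\lambda\varepsilon/2)\le p$.
- If $d\ge\varepsilon$, then $\mathbb P(S<\lambda\varepsilon/2)\le p$.

**Proof:** We have $\mathbb E[e^{\pm\theta S}]=\exp(\lambda(\cosh\theta-1\pm d\sinh\theta))$. Take $\theta=\varepsilon/4$, and use $\cosh\theta-1\le\theta^2$ and $\sinh\theta\ge\theta$. In both cases, Markov's inequality gives the bound
$$\exp\big(\lambda(\theta^2-\theta\varepsilon/2)\big)=e^{-\lambda\varepsilon^2/16}=p.\qquad∎$$

**Lemma A.2** (change of measure, cf. [13, Lemma 1]): Run one algorithm on two preference matrices, possibly with ties, such that $|d_{ij}|,|d'_{ij}|\le1/2$ for all $i,j$. Let $\mathbb P$ and $\mathbb P'$ be the two laws, and let $N_{ij}$ be as in Section 4. For every event $\mathcal E\subseteq\{T<\infty\}$ determined by the run,
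$$\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big)\le\frac32\sum_{i<j}\mathbb E[N_{ij}]\,(d_{ij}-d'_{ij})^2 ,$$
where the expectation is under $\mathbb P$.

**Proof:** Given the past, the dice and the casts have the same law under both matrices. By the chain rule, the relative entropy between the runs up to time $\min\{T,t\}$ is at most $\sum_{i<j}\mathbb E[N_{ij}]\,\mathrm{kl}(\mu_{ij},\mu'_{ij})$. The $\chi^2$ bound gives
$$\mathrm{kl}(\mu_{ij},\mu'_{ij})\le\frac{(d_{ij}-d'_{ij})^2}{1-(d'_{ij})^2}\le\frac32(d_{ij}-d'_{ij})^2 .$$
Apply the data processing inequality to $\mathcal E\cap\{T\le t\}$. Then let $t\to\infty$, using the lower semicontinuity of $\mathrm{kl}$. ∎
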